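# Tree-based Random Crawling Harvests One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tree-Frontier of Kontogiannis et al. stores the frontier of a focused crawler in a decision tree grown online by variance reduction. Their baseline Tree-Random fetches a random URL from a random leaf, yet it turns harvest rates of 2–9% into 37–60%. We ask what its harvest rate converges to. For an inexhaustible frontier with sufficiently many independent continuous features, we prove that the limit is almost surely exactly 1/2, whatever the base rate, provided that the relevance probability equals 1/2 somewhere. Favouring relevant leaves by any fixed factor moves the limit by an amount that vanishes as the number of features grows. For every number of features, the logarithmic mean of Tree-Random's harvest rate is asymptotically between 1/6 and 5/6.

## 1. Introduction

A focused crawler [2] collects pages on a given topic. It is judged by its *harvest rate*, the fraction of fetched pages that are relevant. Kontogiannis et al. [1] keep the unvisited URLs in the leaves of a decision tree, the *Tree-Frontier*. Their crawler TRES draws one representative per leaf and fetches the one with the best estimated Q-value. Its exploration mode, which they also run alone under the name *Tree-Random*, fetches a uniformly chosen representative.

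Tree-Random does remarkably well in their experiments, and they read this as support for their splitting criterion. However, neither the criterion nor the selection rule changes when the rewards 0 and 1 are exchanged. Nothing in Tree-Random prefers relevant pages. What, then, does it search for?

In this paper, we show that it searches for noise. Leaves multiply fastest where rewards are least predictable, and every new leaf attracts further visits. We prove three results.

- **The half law.** With at least $d_0$ features, where $d_0$ is an absolute constant, the harvest rate converges almost surely to $1/2$ whenever the relevance probability takes that value.
- **Weights do not help.** If leaves are weighted by any fixed bounded function of their mean reward, bounded away from zero, the limit is still $1/2+o(1)$ as the number of features grows.
- **A bound in every dimension.** The logarithmic mean of Tree-Random's harvest rate is asymptotically confined to $[1/6,5/6]$.

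We do not compute $d_0$, and the exact limit with few features remains open.

Section 2 contains the model and its analysis. Section 3 compares the results with the measurements of [1], Section 4 discusses earlier work, and Section 5 concludes.

## 2. Problem and Method Overview

### 2.1. Problem Definition

A URL is a feature vector $x\in[0,1]^d$. A leaf consists of a box, called its *cell*, and the fetched samples inside it. It is *pure* if their rewards agree.

**Assumption 1.** The frontier is an inexhaustible pool with law $\mu$, under which the features are independent and have continuous positive densities on $[0,1]$.

**Assumption 2.** A URL $x$ has reward 1 with probability $p(x)$ and reward 0 otherwise, where $p:[0,1]^d\to(0,1)$ is continuous.

The first assumption removes the link structure, so that only the sampler is studied. The second says that the features never determine relevance with certainty.

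**Definition 1 (Weighted Tree-Random).** Fix $w:[0,1]\to[1,W]$. Start from a single leaf holding one seed. At step $t=1,2,\dots$:

1. Select a leaf with probability proportional to $w$ of its mean reward.
2. Draw $X_t$ from $\mu$ conditioned on its cell, observe the reward $r_t$, and store the sample.
3. If the leaf $P$ is now impure, split it once into $L$ and $R$, by an axis-parallel cut that maximizes
$$VR=V(P)-\frac{|L|}{|P|}V(L)-\frac{|R|}{|P|}V(R).$$

Here $V$ is the empirical variance of the rewards. Thresholds lie midway between adjacent samples, and ties are broken uniformly. Tree-Random is the case $w\equiv1$.

The threshold and tie conventions are left open in [1]. An impure leaf always has a cut with $VR>0$, obtained by separating an extreme sample, so step 3 is their update rule. Moreover, **if some cut makes both children pure, then the selected cut does too.**

Let $N_t\le t+1$ be the number of leaves after step $t$. We want the limit of
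$$\mathrm{HR}_T=\frac1T\sum_{t\le T}r_t .$$

### 2.2. Modeling Tree-Random as a Branching Process

We use the embedding of Athreya and Karlin [3]. A *particle* is a leaf between two visits. It lives for an exponential time whose rate is its weight. It is then visited and replaced by one or two children. The successive visits follow Definition 1, and different particles have independent futures.

Let $N(\tau)$ be the population at time $\tau$. For a particle $v$, let $\beta(v)$ be its birth time and $n(v)$ its number of samples. It is a *singleton* if $n(v)=1$. A particle counts as its own descendant, and $\mathbb E_z$ refers to the process started from $z$ at time 0.

The first proposition turns local growth in expectation into almost sure growth. All propositions are proved in Appendix A.

**Proposition 1.** *Let $O$ be a nonempty open subset of the cube. Let $\mathcal Z$ be either all particles or all singletons with cell in $O$. Suppose that, for some $c,\alpha>0$, every $z\in\mathcal Z$ has in expectation at least $ce^{\alpha\tau}$ living descendants in $\mathcal Z$ at every time $\tau$. Then almost surely*
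$$\liminf_{\tau\to\infty}\tau^{-1}\log N(\tau)\ge\alpha .$$

### 2.3. The Harvest Rate in Every Dimension

For a sequence $(a_t)$, write $\langle a_t\rangle=\sum_{t\le T}(a_t/t)\big/\sum_{t\le T}(1/t)$ for its logarithmic mean up to $T$.

**Theorem 1.** *Let $w\equiv1$, $d\ge1$ and $\sigma=\max_x\sqrt{p(x)(1-p(x))}$. Almost surely,*
$$\frac{\sigma^2}{1+\sigma}\le\liminf_{T}\langle \mathrm{HR}_t\rangle\le\limsup_{T}\langle \mathrm{HR}_t\rangle\le1-\frac{\sigma^2}{1+\sigma}.$$
*If $p$ takes the value $1/2$, the bounds are $1/6$ and $5/6$.*

*Proof.* We first bound the growth from below. Let $\pi$ be a value of $p$ attaining $\sigma$. The reward of the seed plays no role, so assume $\pi\le1/2$. Give a particle the value $\sqrt{1-\pi}$ if it holds a reward 1, and $\sqrt\pi$ otherwise.

No visit lowers the total value. Adding a 0 to a particle of the first kind raises it by at least $\sqrt\pi$. Adding a 1 to a particle of the second kind raises it by at least $\sqrt{1-\pi}$. On the open set where $p>(1-\varepsilon)\pi$ and $1-p>(1-\varepsilon)(1-\pi)$, the expected total value therefore grows at exponential rate at least $(1-\varepsilon)\sigma$. Proposition 1 gives $\liminf\tau^{-1}\log N(\tau)\ge\sigma$.

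Visit $T$ occurs at time $\sum_{t<T}E_t/N_t$, where the $E_t$ are independent standard exponentials, independent of $(N_t)$. By Kolmogorov's strong law, this time is asymptotic to $\sum_{t<T}1/N_t$. Since $N_T\le T+1$, we get $\langle t/N_t\rangle\le1/\sigma+o(1)$. Jensen's inequality yields
$$\langle N_t/t\rangle\ge\sigma-o(1).\tag{1}$$

Next we show that such growth needs relevant pages. Let $Z_t$ count the leaves holding only zeros, and let $R_t=1+\sum_{i\le t}r_i$. At most $R_t$ leaves hold a 1. If $\chi_t$ indicates that step $t+1$ selects such a leaf, then
$$Z_{t+1}\le Z_t+\chi_t,\qquad \mathbb E[\chi_t\mid\text{past}]\le\frac{R_t}{Z_t+R_t}.$$

Hence $Z_{t+1}^2-Z_t^2\le2Z_t\chi_t+1$. Divide by $t^2$ and sum. Summation by parts bounds the left side below by $2\sum Z_t^2/t^3-O(1)$. On the right, the martingale part has increments $O(1/t)$ and so converges. With $m_t=Z_t/t$ and $\rho_t=R_t/t$, we obtain
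$$\langle m_t\rangle^2\le\langle m_t^2\rangle\le\Big\langle\frac{m_t\rho_t}{m_t+\rho_t}\Big\rangle+o(1)\le\frac{\langle m_t\rangle\langle\rho_t\rangle}{\langle m_t\rangle+\langle\rho_t\rangle}+o(1),$$
where the last step uses concavity.

Every limit point $(m,\rho)$ of the two means has $m+\rho\ge\sigma$, by (1). The last display then gives $m\sigma\le\rho$. Thus $\rho\ge\sigma(\sigma-\rho)$, which is the lower bound. Exchanging the rewards gives the upper bound. ∎

In particular, if $p_{\max}=\max p\le1/2$, the lower bound is at least $p_{\max}(1-\sqrt{p_{\max}})$. On a topic that is rare everywhere, Tree-Random is therefore nearly optimal.

### 2.4. Further Mathematical Analysis

#### 2.4.1. Preliminaries

The *block* of a particle $z$ consists of $z$ and the non-singleton descendants reached from it without passing through another singleton. The *successors* $\mathcal S(z)$ are the singleton children of block members. For a singleton $z$, define
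$$K_\alpha h(z)=\mathbb E_z\sum_{v\in\mathcal S(z)}e^{-\alpha\beta(v)}h(v).$$

In the *homogeneous model*, $\mu$ is uniform and $p\equiv\pi$. After rescaling its cell to the unit cube, a singleton is a pair $(a,y)$ of a position and a reward. We write $K_{\alpha,\pi}$ for the operator on bounded functions of such pairs. A *reward function* is a function of $y$ alone. Put
$$w_y=w(y),\qquad s_y=\frac{w_y}{w_y+\alpha},\qquad q_0=\pi,\qquad q_1=1-\pi .$$

Consider the ideal situation in which every new sample can be cut off from the others. A singleton with reward $y$ then splits into two singletons with probability $q_y$. Otherwise it stays a pure non-singleton forever, and each later visit ejects an opposite singleton with probability $q_y$. On reward functions this gives the $2\times2$ operator
$$K^\infty_{\alpha,\pi}h(y)=s_yq_y\big(h(y)+h(1-y)\big)+\frac{s_y^2q_y(1-q_y)}{1-s_y}\,h(1-y).$$
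Rearranging,
$$h(y)-K^\infty_{\alpha,\pi}h(y)=(1-s_yq_y)\Big(h(y)-\frac{w_yq_y}{\alpha}h(1-y)\Big).\tag{2}$$
So $K^\infty_{\alpha,\pi}$ has a positive fixed vector exactly when $\alpha$ equals
$$\lambda(\pi)=\sqrt{w_0w_1\,\pi(1-\pi)} .$$

#### 2.4.2. Objective

The ideal growth rate $\lambda$ is largest at $1/2$, and the weights only multiply it by a constant. Two difficulties separate this observation from a theorem.

First, in a fixed dimension impure leaves keep appearing and change the growth rate. Uniform closeness to $\lambda$ would not exclude two maximizers on either side of $1/2$. Second, greedy cuts need not make cells small, so we must show that wide cells do not dominate.

#### 2.4.3. Analysis

Fix $w$ and $\delta\in(0,1/2)$, and let $I=[\delta/2,1-\delta/2]$. From now on $d\ge d_0(w,\delta)$. The symbol $\eta$ denotes a bound of the form $Ce^{-cd^{1/3}}$, with constants depending only on $w$ and $\delta$.

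**Proposition 2.** *For each $\pi\in I$ there is a unique $\lambda_d(\pi)>0$ for which $K_{\lambda_d(\pi),\pi}H=H$ has a solution $H$ bounded away from $0$ and $\infty$. We have $\lambda_d\ge\lambda-\eta$, and $\lambda_d\to\lambda$ in $C^2(I)$. If $w(1-r)=w(r)$ for all $r$, then $\lambda_d(1-\pi)=\lambda_d(\pi)$.*

Since $\lambda''<0$ on $I$, the function $\lambda_d$ is strictly concave for large $d$. Its maximizer $\theta_d$ tends to $1/2$, so we may assume $\theta_d\in[\delta,1-\delta]$. For symmetric $w$, uniqueness forces $\theta_d=1/2$.

Suppose that the range of $p$ meets $[\delta,1-\delta]$. Let $p^*$ be the point of the range nearest to $\theta_d$, and let $\lambda^*=\lambda_d(p^*)$.

**Proposition 3.** *Almost surely, $\liminf\tau^{-1}\log N(\tau)\ge\lambda^*$.*

Given $\varepsilon>0$, call a particle *off-target* if its closed cell contains a point $x$ with $|p(x)-p^*|\ge\varepsilon$.

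**Proposition 4.** *For every $\varepsilon>0$ there is $\alpha\in(0,\lambda^*)$ such that*
$$\mathbb E\sum_{v\text{ off-target}}e^{-\alpha\beta(v)}<\infty .$$

**Theorem 2 (Limiting Harvest Rate).** *Let $d\ge d_0(w,\delta)$. For all $\mu$ and $p$ satisfying Assumptions 1 and 2, with the range of $p$ meeting $[\delta,1-\delta]$, almost surely*
$$\frac1T\sum_{t\le T}|p(X_t)-p^*|\to0\qquad\text{and}\qquad \mathrm{HR}_T\to p^* .$$
*Here $p^*$ is the value of $p$ nearest to $\theta_d$. The number $\theta_d$ does not depend on $\mu$ or $p$, tends to $1/2$ as $d\to\infty$, and equals $1/2$ for Tree-Random.*

*Proof.* By Proposition 4, almost surely $O(e^{\alpha\tau})$ off-target particles are born by time $\tau$. The number of visits by then is at least $N(\tau)-1$. Proposition 3 shows that the fraction of off-target visits tends to zero. Since $\varepsilon$ is arbitrary, the first limit follows. The second follows because the $r_t-p(X_t)$ are bounded martingale differences. ∎

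**Corollary 1 (Half Law).** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $p$ takes the value $1/2$, then Tree-Random almost surely satisfies*
$$\mathrm{HR}_T\to\frac12\qquad\text{and}\qquad\liminf_T\frac{N_T}{T}\ge\frac12 .$$

*Proof.* Take $\delta=1/4$ in Theorem 2. A visit that is not off-target causes a split with conditional probability at least $1/2-\varepsilon$. The martingale strong law gives the second claim. ∎

Tree-Random therefore draws at least $(1/4-o(1))T^2$ representatives in $T$ steps. In this mode, the count $T^2/2+O(T)$ in [1, Theorem 2] is tight within a factor of two.

For an example, take $\mu$ uniform and $p(x)=0.001+0.998x_1^{99}$. Random crawling harvests about 1.1%, and Tree-Random harvests 50%. With $1-p$ in place of $p$, random crawling harvests about 98.9%, and Tree-Random again harvests 50%. The softmax weight $w(r)=1000^r$ favours relevant leaves a thousandfold, yet for large $d$ its limit stays below 51%.

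## 3. Experimental Evidence

We ran no new crawls. The following harvest rates, in percent after 20,000 fetches, are taken from [1, Table 3].

| Crawler | Sports | Food | Hardware |
|---|---|---|---|
| Random | 3.55 | 8.97 | 1.66 |
| Tree-Random | 60.01 | 36.60 | 40.63 |

The Tree-Random values lie on both sides of one half, and the topic with the highest base rate has the lowest one. This is consistent with the half law, but it is not a test of it. Those crawls use a finite, evolving frontier and eight dependent features, some of them discrete. Our theorems also do not cover the greedy mode of TRES.

## 4. Related Work

The closest work is [1]. Its analysis bounds the loss of greedy Tree-Frontier sampling under assumptions on split quality and leaf depth. It studies Tree-Random only experimentally. The splitting rule comes from CART [4]. Denil et al. [5] prove consistency of online random forests, for a data stream that the tree does not influence.

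In active learning, Ertekin et al. [6] observed that queries near a decision boundary are more balanced than the pool. Zhang, Katz-Samuels and Nowak [7] give the closest guarantee that we know. For bisection along a one-dimensional ranking, they bound the ratio of expected class counts in a finite batch, with noiseless labels or a corruption rate that vanishes with the pool size. Corollary 1 is asymptotic, but it gives exact, almost sure balance under persistent noise and needs no ranking.

Mussmann and Liang [8] show that uncertainty sampling approaches stationary points that depend on the initialization. Our limit is independent of the seed. The designs of Dixon and Mood [9] and of Robbins and Monro [10] seek a prescribed response level deliberately, along one monotone axis. Attraction to noise is also a familiar failure of curiosity-driven exploration [11].

Our proofs borrow several ideas. The ideal model is a Friedman-type urn [12], whose growth rate follows from the theory in [3]. Concentration at maximal fitness is known for reinforced branching processes [13], where fitness is an assigned mark. Here it has to be derived from the greedy cuts. The decomposition used for Proposition 2 is Nummelin's splitting of a nonnegative kernel [14].

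## 5. Conclusion

In our model, uniform sampling of Tree-Frontier leaves performs uncertainty sampling without estimating any uncertainty. It raises low harvest rates and lowers high ones, and with many features a bounded preference for relevant leaves barely changes this. One half is therefore a natural reference value when assessing a crawler built on this structure.

We conjecture that Corollary 1 holds with $d_0=1$. Finite frontiers, in which the noisiest leaves can run out of URLs, are a second open direction.

## Appendix A. Missing Proofs

### A.1. Proof of Proposition 1

In this subsection, constants may depend on all parameters. In every cell, the law of a new sample and its reward dominates a fixed positive multiple of the uniform law times a fair coin.

**Lemma 1.** *Almost surely, infinitely many singletons with cell in $O$ are born.*

*Proof. Step 1: a line with few samples.* Let $\xi$ be an independent uniform point of the cube, and let $n_j$ be the sample count of the $j$-th particle containing it. Given this line so far, $\xi$ is uniform in the current cell.

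At an impure particle, $n_{j+1}\le n_j$. At a pure one, $n_{j+1}\le n_j+1$, and with probability at least $c$ the new sample has the opposite reward and lies in the middle third of every side. In that case, a cut that puts it in a child of size $m$ has
$$VR=V(P)-\frac{1-1/m}{n_j+1}.$$
This decreases in $m$, so the selected cut is adjacent to the new sample. Both children then have at least $1/6$ of the volume. Hence $n_{j+1}\le(n_j+1)/2$ with probability at least $c/6$.

Thus $(n_j)$ is a nonnegative supermartingale while above a fixed level, and $\liminf n_j<\infty$ almost surely. By Fubini's theorem, this holds for some fixed $\xi=x\in O$. Choose $\rho\in(0,1)$ so that the closed sup-norm $2\rho$-neighbourhood of $x$ in the cube lies in $O$.

*Step 2: a singleton with a nearby sample.* Start from a particle containing $x$ with $n$ samples. With probability at least $(c\rho^d)^{2n}$, the next $2n$ visits on the line of $x$ all draw a sample within $\rho$ of $x$ and cause a split. The sample count then never increases, and it decreases at most $n-1$ times. Each other visit splits off a singleton. Among these at least $n+1$ singletons, one holds a new sample $a$.

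*Step 3: shrinking its cell.* Suppose a face of that singleton's cell is farther than $\rho$ from $a$. With probability at least $c\rho/d$, the next sample lies between $a$ and this face, has the opposite reward, and is cut off in that coordinate. This at least halves the distance to the face. After at most $2d\lceil\log_2(1/\rho)\rceil$ such visits, the cell lies in $O$.

Fix $\tau$, and let $E$ be the event that a singleton with cell in $O$ is born after time $\tau$. At the late birth times on the line of $x$, the conditional probability of $E$ is at least a positive function of $n_j$. It therefore does not tend to zero. Lévy's zero-one law gives $\mathbb P(E)=1$. ∎

Now let $0<\alpha'<\alpha$, and choose $\tau_0$ with $ce^{\alpha\tau_0}\ge2e^{\alpha'\tau_0}$. Start from a singleton in $\mathcal Z$, and let $Y_j$ count its living descendants in $\mathcal Z$ at time $j\tau_0$. Every family is dominated by a Yule process of rate $W$, so Chebyshev's inequality gives
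$$\mathbb P\big(Y_{j+1}<e^{\alpha'\tau_0}Y_j\mid\text{past}\big)\le C/Y_j .$$

If $Y_1$ exceeds a large constant, summing a geometric series shows that, with probability at least $1/2$, none of these failures occurs for $j\ge1$. Such a value of $Y_1$ has uniformly positive probability, because an opposite reward turns one singleton into two.

So at each birth from Lemma 1, the event $\liminf\tau^{-1}\log N(\tau)\ge\alpha'$ has conditional probability bounded away from zero. By Lévy's law it holds almost surely. ∎

### A.2. Blocks in High Dimension

From here on, $C$ and $c$ depend only on $w$ and $\delta$, unless stated otherwise.

Index the descendants of $z$ by binary words $v$, and take independent uniform vectors $U_v\in[0,1]^d$. Generate coordinate $i$ of the sample drawn at $v$ as the $U_{v,i}$-quantile of the $i$-th marginal on the current side. **In any coordinate not yet cut along a line, the new samples on that line are ordered like their uniforms.**

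**Lemma 2.** *For every $\gamma>0$ there are $C_\gamma$ and $d_\gamma$, independent of $\mu$, $p$ and $z$, with the following property. If $d\ge d_\gamma$, the members of generation $j$ of the block of $z$ hold in expectation at most $C_\gamma(1+\gamma)^jn(z)$ samples in total.*

*Proof.* Choose $k$ with $5k^2\le(1+\gamma)^k$, and put $n=n(z)$. Let $G$ be the event that, on every line of $k$ visits from $z$, each of the $k!$ orders of the uniforms occurs in at least $k$ coordinates. Then $\mathbb P(G)\to1$ as $d\to\infty$.

Fewer than $k$ coordinates have been cut before any of these visits. So on $G$, every impure leaf containing only new samples has a cut with pure children.

Call a particle *old* if it holds a sample of $z$. Each generation has at most $n$ old particles, and each has at most one child that is not old. This gives at most $nk$ such children in the first $k$ generations.

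On $G$, the strict descendants of such a child are pure up to generation $k$, and each has at most one non-singleton child within that range. So each such child accounts for at most two block members in generation $k$. That generation thus has at most $n+2nk$ block members. They hold at most $n+k(n+2nk)\le4k^2n$ samples.

Off $G$, it holds at most $2^kn$ samples. For large $d$ the expectation is at most $5k^2n$. Iterate by the branching property, using the bound $2^kn$ for an incomplete group of generations. ∎

Given the genealogy, the expectation of $e^{-\alpha\beta(v)}$ is
$$D_\alpha(v)=\prod_u\frac{w_u}{w_u+\alpha},$$
where $u$ runs over the strict ancestors of $v$, starting at $z$, and $w_u$ is the weight of $u$.

Put $\alpha_0=\lambda(\delta/2)/4$, and fix $\gamma>0$ with $\kappa=(1+\gamma)^2W/(W+\alpha_0)<1$. The children of $u$ hold at most $2n(u)$ samples. Lemma 2 therefore gives, for $\operatorname{Re}\alpha\ge\alpha_0$,
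$$\mathbb E_z\sum_v|D_\alpha(v)|\,n(v)\le C\kappa^j(1+\gamma)^{-j}n(z).\tag{A.1}$$
The sum is over the block members and successors in generation $j$.

We record three consequences.

First, $K_\alpha$ is bounded and Lipschitz in real $\alpha\ge\alpha_0$, with constant $C$. The same holds for any operator obtained by discarding successors.

Second, every successor has at least one strict ancestor, so
$$K_{\alpha'}h\le\frac{W+\alpha}{W+\alpha'}K_\alpha h\qquad(\alpha'>\alpha>0,\ h\ge0).\tag{A.2}$$

Third, let $H$ be a bounded function of the rescaled singleton, and let $\alpha\ge\alpha_0$. Then
$$K_\alpha H(z)-K_{\alpha,p(x)}H(z)\to0\quad\text{uniformly as the cell of $z$ shrinks to $x$.}\tag{A.3}$$
Indeed, the splitting rule commutes with rescaling. By continuity, the law of each visit approaches the homogeneous law in total variation. This handles any fixed number of generations, and (A.1) handles the rest.

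Give the closed boxes in the cube, including degenerate ones, the $\ell^1$ distance between their endpoints. This space is compact. The $\mu$-average $\bar p(b)$ of $p$ over a box $b$ extends continuously to it. For a set $\mathcal V$ of boxes, let $K^{\mathcal V}_\alpha$ retain only the successors whose strict ancestors, starting at $z$, all have cells in $\mathcal V$.

**Lemma 3.** *Let $\alpha\ge\alpha_0$, and let $h$ be a reward function.*

*(a) For $\pi\in(0,1)$, we have $\|K_{\alpha,\pi}h-K^\infty_{\alpha,\pi}h\|_\infty\le\eta\|h\|_\infty$.*

*(b) If $h\ge0$ and $\mathcal V$ is a small enough neighbourhood of a box $b$, then $K_\alpha^{\mathcal V}h\le K^\infty_{\alpha,\bar p(b)}h+\eta\|h\|_\infty$ on singletons with cell in $\mathcal V$.*

*Proof.* Let $k=\lfloor d^{1/3}\rfloor$, and let $a_i$ be the quantile levels of the sample in the initial singleton. Fix a word $v$ of length less than $k$. Call coordinate $i$ *good* if $U_{v,i}$ is the largest or smallest among $a_i$ and the $i$-th uniforms on the line to $v$.

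If $a_i\le1/2$, it suffices that $U_{v,i}$ be the largest of these uniforms and exceed $1/2$. The other case is symmetric. So coordinates are good independently, each with probability at least $1/(2k)$. By Chernoff's bound, every such word has at least $k$ good coordinates, except on an event of probability at most $2^ke^{-d/(16k)}$.

Outside that event, every new sample in the first $k$ generations is extreme in some uncut coordinate. The block then follows the ideal dynamics, driven by the rewards on the line of the initial sample.

There are at most $2^k$ successors in these generations. The exceptional event thus contributes at most $4^ke^{-d/(16k)}\|h\|_\infty$ to either operator. Later generations contribute at most $C\kappa^k\|h\|_\infty$. This proves (a).

For (b), each visit to a cell in $\mathcal V$ gives reward 1 with conditional probability arbitrarily close to $\bar p(b)$. The same comparison gives the upper bound, with an extra error that vanishes as $\mathcal V$ shrinks. ∎

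### A.3. Proof of Proposition 2

*Step 1: regeneration.* Suppose a homogeneous singleton $(a,y)$ receives a sample $x$ with the opposite reward. All coordinates tie, so the cut coordinate $i$ is independent of $x$.

For $x_i>a_i$, the rescaled position of $x_i$ in its new cell is $(x_i-a_i)/(2-a_i-x_i)$. This map takes $(a_i,1)$ onto $(0,1)$ with derivative at most $2/(1-a_i)$. It therefore contributes density at least $(1-a_i)/2$. The case $x_i<a_i$ contributes at least $a_i/2$. The other coordinates are uniform, so the new singleton's position has density at least $1/2$ on the cube.

Define
$$\Lambda h(y)=\int h(a,y)\,da,\qquad Jg(a,y)=\tfrac12s_yq_y\,g(1-y).$$
We have shown that $Q=K_{\alpha,\pi}-J\Lambda$ is a nonnegative operator for real parameters. On reward functions, put $Q^\infty=K^\infty_{\alpha,\pi}-J\Lambda$.

*Step 2: complex parameters.* Fix $\pi_0\in I$ and take $(\lambda(\pi_0),\pi_0)$ as base point. Let $h>0$ be the fixed vector of $K^\infty$ there, and use the norm $\sup|g|/h$.

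Extend $K_{\alpha,\pi}$ to complex $\pi$ as follows. Run the model with parameter $\pi_0$. Multiply the term of each successor by $\pi/\pi_0$ for every reward 1 drawn on its line, and by $(1-\pi)/(1-\pi_0)$ for every reward 0. For real $\pi$ this agrees with the original operator. Near $\pi_0$ the factors have modulus at most $1+\gamma$. By (A.1), the extension is holomorphic and bounded, uniformly in $d$.

At the base point, Lemma 3(a) and $J\Lambda h\ge ch$ give $Qh\le(1-c')h$ for large $d$. Positivity gives $\|Q\|\le1-c'$. By Cauchy's estimate, $\|Q\|\le1-c'/2$ on a polydisc around the base point that does not depend on $d$. The same holds for $Q^\infty$.

*Step 3: reduction to two dimensions.* On this polydisc, consider the uniformly bounded holomorphic $2\times2$ matrices
$$A_d=\Lambda(\mathrm{Id}-Q)^{-1}J,\qquad A_\infty=\Lambda(\mathrm{Id}-Q^\infty)^{-1}J .$$
The resolvent identity gives
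$$A_d-A_\infty=\Lambda(\mathrm{Id}-Q)^{-1}(K_{\alpha,\pi}-K^\infty_{\alpha,\pi})(\mathrm{Id}-Q^\infty)^{-1}J .$$
The middle factor acts only on reward functions. So $A_d\to A_\infty$ at real points, by Lemma 3(a). Montel's theorem and the identity theorem give locally uniform convergence on the polydisc.

By (2),
$$\det(\mathrm{Id}-A_\infty)=\frac{\det(\mathrm{Id}-K^\infty_{\alpha,\pi})}{\det(\mathrm{Id}-Q^\infty)}=\frac{(1-s_0q_0)(1-s_1q_1)}{\det(\mathrm{Id}-Q^\infty)}\Big(1-\frac{\lambda(\pi)^2}{\alpha^2}\Big).$$
The first factor does not vanish near the base point. By Rouché's theorem, for large $d$ and $\pi$ in a fixed disc around $\pi_0$, the function $\det(\mathrm{Id}-A_d)$ has exactly one zero $\alpha=\lambda_d(\pi)$ near $\lambda(\pi_0)$.

This zero is holomorphic in $\pi$, and it is real for real $\pi$ by conjugation symmetry. It converges to $\lambda$ locally uniformly, and hence so do its derivatives.

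*Step 4: the eigenfunction.* At the base point, $A_\infty h=h$ and the off-diagonal entries of $A_\infty$ are positive. Hence its entry with index $00$ is less than 1.

After shrinking the disc, both inequalities hold for $A=A_d(\lambda_d(\pi),\pi)$ with $\pi$ real. Thus $g=(A_{01},1-A_{00})$ is positive and $Ag=g$. Put $H=(\mathrm{Id}-Q)^{-1}Jg$. This function is bounded, and $H\ge Jg>0$. Since $\Lambda H=g$,
$$K_{\lambda_d(\pi),\pi}H=QH+Jg=H .$$

*Step 5: conclusion.* Two different values of $\alpha$ cannot both admit such an $H$, as iterating (A.2) shows. So the local definitions agree, and compactness of $I$ gives convergence in $C^2(I)$. For symmetric $w$, exchanging the rewards gives $\lambda_d(1-\pi)=\lambda_d(\pi)$.

Finally, suppose $\lambda_d(\pi)<\lambda(\pi)$, and let $h$ be the positive fixed vector of $K^\infty_{\lambda(\pi),\pi}$. Lemma 3(a) and (A.2) give
$$K_{\lambda_d(\pi),\pi}h\ge\frac{W+\lambda(\pi)}{W+\lambda_d(\pi)}(1-\eta)h .$$
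The iterates of this operator on $h$ are bounded by a multiple of $H$, so the factor is at most 1. This gives $\lambda_d\ge\lambda-\eta$. ∎

### A.4. Proof of Proposition 3

Let $2\alpha_0<\alpha<\lambda^*$, and let $H$ be the eigenfunction for $p^*$. By (A.2) and (A.3), a point with $p(x)=p^*$ has a neighbourhood $O$ on whose singletons $K_\alpha H\ge(1+\zeta)H$, for some $\zeta>0$.

Successors born after time $L$ contribute $O(e^{-\alpha L/2})$ to $K_\alpha H$, by (A.1) at $\alpha/2$. Those born before $1/L$ contribute $O(1/L)$, because the first lifetime must then be shorter than $1/L$. So for large $L$, all singletons $z$ with cell in $O$ satisfy
$$\mathbb E_z\sum_{v\in\mathcal S(z),\ 1/L\le\beta(v)\le L}e^{-\alpha\beta(v)}H(v)\ge H(z).$$

Let $m(z,\tau)$ be the expected number of singleton descendants of $z$ alive at time $\tau$. Since $m(z,\tau)\ge e^{-W\tau}$, there is $c_1>0$ with $m(z,\tau)\ge c_1e^{\alpha\tau}H(z)$ for $\tau\le L$. For $\tau>L$,
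$$m(z,\tau)\ge\mathbb E_z\sum_v m(v,\tau-\beta(v)),$$
with the sum over the same successors. Induction in steps of $1/L$ extends the bound to all $\tau$. Apply Proposition 1 and let $\alpha\uparrow\lambda^*$. ∎

### A.5. Proof of Proposition 4

Let $\lambda^\circ=\max_x\lambda(p(x))$. This maximum is attained at a value of $p$ in $[\delta,1-\delta]$. Also, $p^*$ is the unique maximizer of $\lambda_d$ among the values of $p$ in $I$. Hence
$$\lambda^*\ge\lambda^\circ-\eta,\qquad\lambda^\circ\ge\lambda(\delta)>\lambda(\delta/2).\tag{A.4}$$

We need a family of test functions. Suppose $\alpha\in[\lambda(\delta/2),\lambda^\circ]$ and $\alpha\ge\lambda(\pi)$. Put $h(1)=1$, and let $h(0)$ be the point nearest to 1 in the nonempty interval
$$\Big[\frac{w_0\pi}{\alpha},\ \frac{\alpha}{w_1(1-\pi)}\Big].$$
By (2),
$$c\le h\le C,\qquad K^\infty_{\alpha,\pi}h\le h.\tag{A.5}$$

Let $\mathcal B$ be the compact set of boxes that contain a point with $|p(x)-p^*|\ge\varepsilon$.

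**Claim.** *Each $b\in\mathcal B$ has an open neighbourhood $\mathcal V$, numbers $\alpha\in[\alpha_0,\lambda^*)$ and $\vartheta<1$, and a function $h$ bounded away from $0$ and $\infty$, such that*
$$K_\alpha^{\mathcal V}(h\mathbf 1_{\mathcal V})\le\vartheta h\quad\text{on singletons with cell in }\mathcal V.$$

Put $\pi=\bar p(b)$, which is a value of $p$.

*Case 1: $\pi\notin I$.* Take $h$ from (A.5) with $\alpha=\lambda(\delta/2)$. Lemma 3(b) gives $K_\alpha^{\mathcal V}h\le(1+\eta)h$. By (A.2), raising $\alpha$ by $C\eta$ makes the factor less than 1. By (A.4), the new $\alpha$ is still below $\lambda^*$.

*Case 2: $\pi\in I$ and $b$ is a point.* Then $\pi\ne p^*$, so $\lambda_d(\pi)<\lambda^*$. Take $\alpha$ between these two numbers, and let $h$ be the eigenfunction for $\pi$. The claim follows from (A.2) and (A.3).

*Case 3: $\pi\in I$ and side $i$ of $b$ has positive length.* Take $h$ from (A.5) with $\alpha=\lambda^\circ$. Let $\mathcal V$ be the ball of radius $\rho$ around $b$. Consider the event that, at the first visit:

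- the reward is opposite to that of the singleton;
- coordinate $i$ of the new sample is farther than $4\rho$ from both ends of the side;
- the tie is broken in favour of coordinate $i$.

For small $\rho$, this event has probability at least $\delta/(4d)$. On it, the cut is farther than $2\rho$ from both ends, so both children leave $\mathcal V$. Subtracting their contribution from the bound in Lemma 3(b) gives
$$K^{\mathcal V}_{\lambda^\circ}(h\mathbf 1_{\mathcal V})\le(1+\eta-c/d)\,h .$$
Since $\eta=o(1/d)$ and the operator is Lipschitz in $\alpha$, the factor stays below 1 at $\alpha=\lambda^\circ-c'/d$ for a small $c'$. By (A.4), this $\alpha$ is below $\lambda^*$.

This proves the claim. The neighbourhoods depend on $\mu$ and $p$, but the required size of $d$ does not.

Cover $\mathcal B$ by finitely many such neighbourhoods, and let $\alpha<\lambda^*$ be the largest of their exponents. Let $z$ be any particle with cell in one of them, say $\mathcal V$. Decompose its descendants into blocks. Apply (A.1) to each block, and sum the geometric series in $\vartheta$ over successive singletons. This gives
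$$\mathbb E_z\sum_vD_\alpha(v)\,n(v)\le C_1n(z).\tag{A.6}$$
Here $v$ runs over all descendants whose strict ancestors, starting at $z$, have cells in $\mathcal V$. The finite constant $C_1$ may depend on all parameters.

Choose $\rho'>0$ so that the closed $\rho'$-ball around each box of $\mathcal B$ lies in one neighbourhood of the cover. Every ancestor of an off-target particle is off-target. Divide each off-target line into epochs, starting a new epoch when the cell first lies farther than $\rho'$ from the cell that started the current one.

For nested boxes, the distance equals the decrease in total side length. So every line has at most $1+d/\rho'$ epochs. Applying (A.6) once per epoch gives
$$\mathbb E\sum_{v\text{ off-target}}e^{-\alpha\beta(v)}\le\sum_{1\le m\le1+d/\rho'}C_1^m<\infty .$$
∎
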